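# An ADMM approach with increasing penalties to nonconvex parabolic state constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex parabolic control problems with state constraints, the alternating direction method of multipliers (ADMM) converges even when no Lagrange multiplier exists. We study what happens when convexity is lost. We treat semilinear problems in dimension $d\le5$ with a possibly nonconvex cost, where the nonlinearity of the equation is smooth, globally Lipschitz and confined to the control region. ADMM is started from a feasible control with a large initial penalty $\beta_0$. For constant state bounds enclosing the initial and boundary data, and penalties $\beta_0(k+1)^\theta$ with $2/3<\theta\le1$, every cluster point of the states is stationary. For almost every target, the states converge at an algebraic rate and the controls converge in a weighted mean. If $\theta=1$, convergence for almost every target holds under any closed convex state constraint. No multiplier, constraint qualification or second order condition is assumed. The growth of the penalty cannot be dropped: we give a problem with a unique stationary point to which ADMM, with any large constant penalty, fails to converge from generic initial data. The positive results follow from an abstract theorem in which both blocks may be nonconvex, nonsmooth and extended-valued.

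**Mathematics Subject Classification** 49M27 · 49J20 · 90C26 · 65K10

## 1 Introduction

This article concerns the optimal control problem

$$
\min_{v\in L^2(\mathcal O)}\ J(v)=\frac12\iint_Q|y-y_d|^2dxdt+\iint_Q\Theta(x,t,y)\,dxdt+\frac\gamma2\iint_{\mathcal O}|v|^2dxdt\quad\text{s.t. } y\in K, \tag{1}
$$

where $Q=\Omega\times(0,T)$, $\mathcal O=\omega\times(0,T)$, and the state $y$ solves

$$
\begin{cases}
\frac{\partial y}{\partial t}-\nu\nabla^2y+a_0y+f(x,t,y)=v\chi_{\mathcal O}&\text{in }Q,\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=\varphi .
\end{cases} \tag{2}
$$

The model state constraint is

$$
K=\{z\in L^2(Q)\mid a\le z\le b\},\qquad\text{with constants } a\le0\le b\ \text{ and }\ a\le\varphi\le b. \tag{3}
$$

We make the following assumptions throughout. A prime on $f$ or $\Theta$ denotes the derivative in $y$.

- **(H1)** $\Omega\subset\mathbb R^d$ is a bounded domain with $d\le5$, and $\omega\subset\Omega$ is open. We have $T,\nu,\gamma>0$, $0\le a_0\in L^\infty(Q)$, $\varphi\in L^2(\Omega)$ and $y_d\in L^2(Q)$. The set $K\subset L^2(Q)$ is closed and convex, and contains at least one state.
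- **(H2)** $f$ and $\Theta$ are measurable in $(x,t)$, and $f',\Theta'$ exist and are Lipschitz in $y$, uniformly in $(x,t)$. Moreover, $f'$ is bounded, $f(\cdot,0)=0$, $\Theta\ge0$, $\Theta(\cdot,0)\in L^1(Q)$ and $\Theta'(\cdot,0)\in L^2(Q)$.
- **(H3)** $f(x,t,\cdot)=0$ for $(x,t)\notin\mathcal O$.

Assumption (H3) is void if $\omega=\Omega$ or $f=0$. Under (3), only the values of $f$ on $[a,b]$ affect the problem. Reaction terms such as $y^3-y$ or $1-e^y$ are then admissible after a modification outside this interval.

Multipliers of state constraints are in general measures at best, so the classical theory of ADMM [6], which starts from a saddle point, does not apply. Glowinski, Song and Yuan [7] showed, along the lines of [9], that ADMM with a constant penalty nevertheless converges when $f=\Theta=0$. Their Remark 2 points out that the proof depends on strong convexity. In one experiment they also raise the penalty by 2 every ten iterations, a heuristic which their analysis does not cover. Convex problems without dual solutions are studied in [15].

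For nonconvex problems, the global theory of ADMM [13,16,17] assumes a block with a Lipschitz gradient, which bounds the multiplier increments by the primal ones. The smoothed method with increasing penalties in [20] weakens this to Lipschitz continuity of one block, which keeps the multipliers bounded. Other results assume that the sum of the blocks is convex [8], or are local near a primal-dual solution [18]; see also [21] for fixed penalties under additional regularity hypotheses. In problem (1), both blocks take the value $+\infty$ as functions of the state, and no bound on the multipliers is available. The augmented Lagrangian methods for state constraints in [10,19] do not separate the constraint from the state equation.

We prove that the iteration of [7] converges on (1) when its penalty $\beta_k$ grows slowly. In statements 1–3, the initial control is feasible and the initial penalty is large enough.

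1. For the constraint (3), every target, and a class of schedules including the heuristic of [7], all cluster points of the states are stationary (Theorem 2). With a suitable schedule, the mean squared stationarity residual is $O(n^{-1/3}\log n)$ (Theorem 3).
2. For the same constraint and almost every target, the whole state sequence converges and the controls converge in a weighted mean. The states converge at an algebraic rate if $\beta_k$ grows at least like $k^\theta$ with $\theta>2/3$ (Theorems 2 and 4).
3. With linearly growing penalties, convergence for almost every target holds for every $K$ allowed by (H1) (Theorem 2).
4. The theorem of [7] does not extend with constant penalties, however large. This is shown by one problem with a linear state equation, a nonconvex cost and an equality state constraint (Theorem 5).

The underlying abstract result, Theorem 1, appears to be new in finite dimensions too (Corollary 1). Its proof uses the Moreau envelope as a Lyapunov function, an idea introduced by Davis and Drusvyatskiy [4] for stochastic subgradient and model-based methods. We show that the scaled multiplier $\lambda^k/\beta_k$ can be built into this function, so that no bound on $\lambda^k$ is needed. Comparing two such functions then turns averaged estimates into statements about the last iterate.

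Section 2 describes the algorithm. Convergence is proved in Sect. 3 and rates are derived in Sect. 4. Section 5 shows that constant penalties and rapidly growing penalties can both fail. Section 6 concludes.

## 2 Application of ADMM to problem (1)–(2)

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and extend controls by zero. Let $L=\partial_t-\nu\nabla^2+a_0$. Denote by $\mathcal Y$ the affine space of weak solutions of $Ly=g$, $g\in L^2(\mathcal O)$, with the initial and boundary conditions of (2). Its direction space $\mathcal Y_0$, which corresponds to $\varphi=0$, is a Hilbert space with norm $\|Le\|$.

By (H3), the states of (2) are exactly the elements of $\mathcal Y$, and the control producing $y$ is
$$v(y)=Ly+f(y).$$
Put $F(y)=J(v(y))$ on $\mathcal Y$ and $F=+\infty$ elsewhere in $L^2(Q)$. Then (1) is the minimization of $F$ over the convex set $\mathcal Y\cap K$. The derivative of $F$ in a direction $e\in\mathcal Y_0$ is

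$$
F'(y)e=(y-y_d+\Theta'(y),e)+\gamma\,(v(y),Le+f'(y)e). \tag{4}
$$

We call $y\in\mathcal Y\cap K$, and also its control, *stationary* if

$$
F'(y)(w-y)\ge0\qquad\forall w\in\mathcal Y\cap K. \tag{5}
$$

This condition involves no multiplier, and every local solution satisfies it.

**Algorithm 1.** Choose $u^0\in L^2(\mathcal O)$ and $\lambda^0\in L^2(Q)$. Let $y^k$ denote the state of $u^k$, and $P_K$ the projection onto $K$. For $k\ge0$, compute

$$z^{k+1}=P_K(y^k+\lambda^k/\beta_k), \tag{6}$$

$$u^{k+1}=\text{a critical point of }\ v\mapsto J(v)+(\lambda^k,y(v))+\tfrac{\beta_k}2\|y(v)-z^{k+1}\|^2, \tag{7}$$

$$\lambda^{k+1}=\lambda^k+\beta_k(y^{k+1}-z^{k+1}). \tag{8}$$

Except in Sect. 5, the penalties satisfy

$$
0<\beta_0\le\beta_1\le\cdots,\qquad\beta_k\to\infty,\qquad\sup_k(\beta_{k+1}-\beta_k)<\infty. \tag{9}
$$

**Remark 1** Step (7) is a control problem without state constraints. It has a minimizer by Lemma 1 below, but any solution of its optimality system may be used. In view of (8), that system reads

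$$
F'(y^{k+1})e+(\lambda^{k+1},e)=0\qquad\forall e\in\mathcal Y_0. \tag{10}
$$

Under (3), a feasible starting point is obtained by solving $Ly^0=0$ in $\mathcal Y$ and setting $u^0=f(y^0)$.

## 3 Convergence of Algorithm 1

### 3.1 Preliminaries

For $e\in\mathcal Y_0$, the comparison principle bounds $|e|$ by the convolution of $|Le|$ with the heat kernel. This kernel belongs to $L^p(\mathbb R^d\times(0,T))$ for $p<1+2/d$. Since $d\le5$, Young's inequality with $p=18/13$ gives $\|e\|_{L^{9/2}(Q)}\le C\|Le\|$. By interpolation, for every $\varepsilon>0$,

$$
\|e\|_{L^4(Q)}^2\le\varepsilon\|Le\|^2+C_\varepsilon\|e\|^2\qquad\forall e\in\mathcal Y_0. \tag{11}
$$

The next lemma replaces strong convexity. Its constant depends on the comparison point $w$ but not on $y$, so it applies to iterates for which we have no bound.

**Lemma 1** *The functional $F$ is lower semicontinuous on $L^2(Q)$. For every $r>0$, the set $\{y\in\mathcal Y\mid\|v(y)\|\le r\}$ is compact in $L^2(Q)$, and there is $\alpha>0$, independent of $y_d$, such that*

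$$
F(w)\ge F(y)+F'(y)(w-y)-\frac\alpha2\|w-y\|^2+\frac\gamma4\|v(w)-v(y)\|^2 \tag{12}
$$

*for all $y,w\in\mathcal Y$ with $\|v(w)\|\le r$.*

*Proof* A bound on $\|v(y_j)\|$ bounds $\|y_j\|$ by Gronwall's lemma, and hence bounds $\|Ly_j\|$. By the Aubin–Lions lemma, a subsequence converges in $L^2(Q)$ to some $y\in\mathcal Y$, with $v(y_j)\rightharpoonup v(y)$. This gives compactness and lower semicontinuity.

Let $e=w-y$, $\delta v=v(w)-v(y)$ and $\mathcal R=f(w)-f(y)-f'(y)e$. By (H2), $|\mathcal R|\le C\min\{|e|,|e|^2\}$. From (4),
$$
F(w)-F(y)-F'(y)e\ge-C\|e\|^2+\frac\gamma2\|\delta v\|^2+\gamma(v(w),\mathcal R)-\gamma(\delta v,\mathcal R).
$$
The linear bound on $\mathcal R$ gives $|(\delta v,\mathcal R)|\le\frac18\|\delta v\|^2+C\|e\|^2$. The quadratic bound, (11) and $\|Le\|\le\|\delta v\|+C\|e\|$ give
$$|(v(w),\mathcal R)|\le Cr\|e\|_{L^4(Q)}^2\le\tfrac18\|\delta v\|^2+C_r\|e\|^2 .$$
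These three inequalities prove (12). □

We now pass to an abstract setting. Let $H$ be a Hilbert space, and let $F,G:H\to[0,+\infty]$ be lower semicontinuous with $\Phi:=F+G\not\equiv+\infty$. Let $\partial F,\partial G$ be set-valued maps and $D$ a nonnegative function. We assume:

- **(A1)** The sublevel sets of $F$ are compact.
- **(A2)** For every $R>0$ there is $\alpha=\alpha_R>0$ such that, whenever $\Phi(w)\le R$, $p\in\partial F(y)$ and $q\in\partial G(z)$,

$$F(w)\ge F(y)+(p,w-y)-\tfrac\alpha2\|w-y\|^2+D(w,y), \tag{13}$$

$$G(w)\ge G(z)+(q,w-z)-\tfrac\alpha2\|w-z\|^2. \tag{14}$$

An *ADMM sequence* is any sequence with $F(y^0)<\infty$ that satisfies (8) and

$$
\lambda^k+\beta_k(y^k-z^{k+1})\in\partial G(z^{k+1}),\qquad-\lambda^{k+1}\in\partial F(y^{k+1}). \tag{15}
$$

By Lemma 1 and (10), Algorithm 1 fits this setting. We take for $G$ the indicator function of $K$, for $\partial G$ the normal cone, and
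$$\partial F(y)=\{p\mid F'(y)e=(p,e)\ \ \forall e\in\mathcal Y_0\}\quad(y\in\mathcal Y),\qquad D(w,y)=\tfrac\gamma4\|v(w)-v(y)\|^2.$$

For $\mu>0$, the Moreau envelope of $\Phi$ is
$$M_\mu(y)=\min_w\Big\{\Phi(w)+\frac\mu2\|w-y\|^2\Big\}.$$
The minimum is attained by (A1), and any minimizer is called a *$\mu$-proximal point* of $y$. The function $M_\mu$ is finite, upper semicontinuous and nondecreasing in $\mu$, and $M_\mu\le\Phi$. We set
$$\mathcal S_R=\{y\mid\Phi(y)\le R\ \text{ and }\ M_\mu(y)=\Phi(y)\text{ for some }\mu>0\}.$$
Zero is a Fréchet subgradient of $\Phi$ at each point of $\mathcal S_R$. In the control problem these points satisfy (5).

Fix $R$ and $\alpha=\alpha_R$. The effect of relaxing the constraint $y=z$ is measured by the nonincreasing function

$$
\Delta(\beta)=\sup_{y,z\in H}\Big[\min\{M_{12\alpha}(y),R\}-F(y)-G(z)-\frac\beta4\|y-z\|^2\Big]_+ . \tag{16}
$$

**Lemma 2** *(i) $\Delta(\beta)\to0$ as $\beta\to\infty$.*

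*(ii) Let $w_j$ be a $\mu$-proximal point of $y_j$, with $\Phi(w_j)\le R$ and $\|y_j-w_j\|\to0$. Then, along a subsequence, $w_j\to y^*\in\mathcal S_R$ and $\Phi(w_j)\to\Phi(y^*)$.*

*Proof* If (i) fails, there are $\varepsilon>0$, $\beta_j\to\infty$ and pairs $(y_j,z_j)$ for which the bracket in (16) exceeds $\varepsilon$. Then $F(y_j)\le R$ and $y_j-z_j\to0$. Along a subsequence, both $y_j$ and $z_j$ tend to some $y$. Semicontinuity gives $\Phi(y)\le M_{12\alpha}(y)-\varepsilon$, which is impossible.

For (ii), extract a convergent subsequence by (A1) and note that
$$\Phi(y^*)\le\liminf\Phi(w_j)\le\limsup\Phi(w_j)\le\limsup M_\mu(y_j)\le M_\mu(y^*)\le\Phi(y^*).\qquad\square$$

### 3.2 A descent property

Assume $\beta_0\ge\max\{8\alpha,2\}$. Put $\beta_{-1}=\beta_0/2$ and
$$h_k=\frac1{\beta_k},\qquad c_k=\frac1{1-\alpha h_k}\in[1,2],\qquad\sigma_k=\min\{1,\beta_k-\beta_{k-1}\}.$$
The following lemma adapts the classical one-step estimate for ADMM; compare [6] and [7, (56)].

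**Lemma 3** *If $\Phi(w)\le R$, then*

$$
\begin{aligned}
&(1-\alpha h_k)\|y^{k+1}-w\|^2+h_k^2\|\lambda^{k+1}\|^2+\tfrac34\|y^k-z^{k+1}\|^2\\
&\quad+2h_k\big[F(y^{k+1})+G(z^{k+1})-\Phi(w)+D(w,y^{k+1})\big]\le(1+2\alpha h_k)\|y^k-w\|^2+h_k^2\|\lambda^k\|^2 .
\end{aligned} \tag{17}
$$

*Proof* Let $\delta y=y^{k+1}-y^k$ and $r=y^{k+1}-z^{k+1}=h_k(\lambda^{k+1}-\lambda^k)$. The element of $\partial G(z^{k+1})$ in (15) equals $\lambda^{k+1}-\beta_k\delta y$. Adding (13) and (14), we find that $2h_k$ times the square bracket in (17) is at most
$$
-2h_k(\lambda^{k+1},r)-2(\delta y,y^{k+1}-w)+2(\delta y,r)+\alpha h_k\big(\|y^{k+1}-w\|^2+\|z^{k+1}-w\|^2\big).
$$
The first three terms sum to
$$
h_k^2\big(\|\lambda^k\|^2-\|\lambda^{k+1}\|^2\big)+\|y^k-w\|^2-\|y^{k+1}-w\|^2-\|r-\delta y\|^2,
$$
and $r-\delta y=y^k-z^{k+1}$. It remains to use $\|z^{k+1}-w\|^2\le2\|y^k-w\|^2+2\|y^k-z^{k+1}\|^2$ and $2\alpha h_k\le\frac14$. □

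For $\mu\in\{6\alpha,12\alpha\}$, let $w_k^\mu$ be a $\mu$-proximal point of $y^k$. Define

$$
\begin{aligned}
E_k&=c_k\big(h_{k-1}^2\|\lambda^k\|^2+2h_kF(y^k)\big),\qquad N_k^\mu=\|y^k-w_k^\mu\|^2+E_k,\\
W_k^\mu&=M_\mu(y^k)+\tfrac\mu2E_k=\Phi(w^\mu_k)+\tfrac\mu2N_k^\mu .
\end{aligned} \tag{18}
$$

The quantity $W_k^\mu$ is our Lyapunov function. Its dissipation is
$$
\Gamma_k^\mu=\frac{\mu^2}4\|y^k-w_k^\mu\|^2+\mu D(w_k^\mu,y^{k+1})+\mu\,(F(y^k)-R)_++\frac\mu2(\beta_k-\beta_{k-1})h_{k-1}^2\|\lambda^k\|^2 .
$$

**Lemma 4** *If $W_k^\mu\le R$, then*

$$W_{k+1}^\mu\le W_k^\mu-h_k\Gamma_k^\mu+2\mu h_k\Delta(\beta_k). \tag{19}$$

*Moreover, with $C_0$ depending only on $\alpha$,*

$$\sigma_k\,(N_k^\mu-4Rh_k)_+\le C_0\Gamma_k^\mu. \tag{20}$$

*Proof* We omit the superscript $\mu$ and write $w=w_k$, $s=\|y^k-w\|$. Since $\Phi(w)\le M_\mu(y^k)\le R$, Lemma 3 applies. Using $w$ as a competitor in $M_\mu(y^{k+1})$ gives
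$$\tfrac2\mu(W_{k+1}-W_k)\le\|y^{k+1}-w\|^2-s^2+E_{k+1}-E_k .$$
Since $c_k$ and $h_k$ are nonincreasing and $F\ge0$, we have $E_{k+1}\le c_k(h_k^2\|\lambda^{k+1}\|^2+2h_kF(y^{k+1}))$. Multiply (17) by $c_k$ and insert $\Phi(w)=M_\mu(y^k)-\frac\mu2s^2$. This yields
$$
\tfrac2\mu(W_{k+1}-W_k)\le-c_k\Big\{h_k(\mu-3\alpha)s^2+(h_{k-1}^2-h_k^2)\|\lambda^k\|^2+2h_kD(w,y^{k+1})+2h_kA_k\Big\},
$$
where
$$A_k=F(y^k)+G(z^{k+1})+\tfrac{\beta_k}4\|y^k-z^{k+1}\|^2-M_\mu(y^k).$$
We have $A_k\ge-\Delta(\beta_k)$ by (16), and also $A_k\ge F(y^k)-R$. Hence $A_k\ge(F(y^k)-R)_+-\Delta(\beta_k)$. Now (19) follows from $1\le c_k\le2$, $\mu-3\alpha\ge\mu/2$ and
$$h_{k-1}^2-h_k^2\ge h_k(\beta_k-\beta_{k-1})h_{k-1}^2 .$$
Inequality (20) follows from $N_k-4Rh_k\le s^2+2h_{k-1}^2\|\lambda^k\|^2+2(F(y^k)-R)_+$. □

### 3.3 Global convergence

**Theorem 1** *Assume (A1) and (A2), and fix $0<R_0<R$, $\Lambda>0$ and $c>0$. There are $\beta_*,\varepsilon_*>0$ with the following property. Consider an ADMM sequence satisfying (9), with*
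$$\beta_0\ge\beta_*,\qquad M_{12\alpha}(y^0)\le R_0,\qquad F(y^0)+\|\lambda^0\|\le\Lambda .$$
*Suppose that one of the following conditions holds:*

- **(S)** $\sum_k\Delta(\beta_k)/\beta_k\le\varepsilon_*$;
- **(L)** *$\beta_{k+1}-\beta_k\ge c$ for all $k$, and the set $\Phi(\mathcal S_R)\subset\mathbb R$ has empty interior.*

*Then $\{y^k\}$ is relatively compact, its cluster points belong to $\mathcal S_R$, and $\Phi$ takes the same value at all of them. Furthermore,*
$$N_k^{12\alpha}\to0,\qquad y^k-z^k\to0,\qquad y^{k+1}-y^k\to0,$$
*and for $\mu\in\{6\alpha,12\alpha\}$ and all $n$,*

$$\sum_{k<n}h_k\Gamma_k^\mu\le R+2\mu\sum_{k<n}h_k\Delta(\beta_k). \tag{21}$$

*If $\mathcal S_R$ is finite, the whole sequence $\{y^k\}$ converges.*

The condition on $M_{12\alpha}(y^0)$ holds whenever $\Phi(y^0)\le R_0$. If $\alpha_R$ does not depend on $R$, it holds for any $y^0$ once $R_0$ is large.

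*Proof* *Step 1: for both values of $\mu$, the sequence $W_k^\mu$ is bounded by $R$ and converges.* Since $E_0\le8h_0^2\Lambda^2+4h_0\Lambda$, we have $W_0\le R_1:=(R_0+R)/2$ if $\beta_*$ is large.

Under (S), take $\varepsilon_*=(R-R_1)/(24\alpha)$. Induction in (19) gives $W_k\le R$. The increases of $W_k$ are summable and $W_k\ge0$, so $W_k$ converges.

Under (L), we use a level-crossing argument familiar from stochastic approximation [1]. Let $\ell<R$ with $\ell\notin\Phi(\mathcal S_R)$. We claim that there are $\delta\in(0,R-\ell)$ and $\bar\beta$, independent of the ADMM sequence, such that
$$|W_k-\ell|\le\delta\ \text{ and }\ \beta_k\ge\bar\beta\quad\Longrightarrow\quad W_{k+1}\le W_k .$$
Otherwise, (19) provides iterates, possibly from different sequences, along which $W\to\ell$, $\beta\to\infty$ and $\Gamma\le2\mu\Delta(\beta)\to0$. Since $\sigma_k\ge\min\{1,c\}$, (20) gives $N\to0$ along them. Then (18) and Lemma 2(ii) give $\ell\in\Phi(\mathcal S_R)$, a contradiction.

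Enlarge $\bar\beta$ so that $2\mu\Delta(\bar\beta)/\bar\beta\le\delta$. The claim and (19) then show that
$$W_k\le\ell\ \text{ and }\ \beta_k\ge\bar\beta\quad\Longrightarrow\quad W_{k+1}\le\ell .$$
By (L), such levels $\ell$ are dense. Choose one in $(R_1,R)$ and take $\beta_*\ge\bar\beta$; then $W_k\le R$ for all $k$. If $\liminf W_k<\limsup W_k$, such a level between them would be crossed upward infinitely often. This is impossible because $\beta_k\to\infty$.

In both cases, summing (19) gives (21).

*Step 2: $\liminf N_k^{6\alpha}=0$.* The series $\sum_k(\beta_k-\beta_{k-1})/\beta_k$ diverges because $\beta_k\to\infty$. The increments are bounded, so $\sum_kh_k\sigma_k=\infty$. The right-hand side of (21) is therefore $o(\sum_{k<n}h_k\sigma_k)$. Under (S) this holds because it is bounded, and under (L) it follows from Lemma 2(i) and $\sigma_k\ge\min\{1,c\}$. The assertion now follows from (20) and $h_k\to0$.

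*Step 3: comparison of the two Lyapunov functions.* Using each of the two proximal points as a competitor in the other envelope, we obtain

$$3\alpha N_k^{12\alpha}\le W_k^{12\alpha}-W_k^{6\alpha}\le3\alpha N_k^{6\alpha}. \tag{22}$$

The middle term converges by Step 1, and its limit is zero by Step 2. Hence $N_k^{12\alpha}\to0$, and both Lyapunov functions have the same limit $W_\infty$.

By Lemma 2(ii), every subsequence of $\{y^k\}$ has a further subsequence converging to some $y^*\in\mathcal S_R$ with $\Phi(y^*)=W_\infty$. Since $E_k\to0$, we have $h_{k-1}\lambda^k\to0$, and so
$$y^{k+1}-z^{k+1}=h_k(\lambda^{k+1}-\lambda^k)\to0 .$$
Inequality (17) with $w=w_k^{12\alpha}$ gives $y^{k+1}-w_k^{12\alpha}\to0$, hence $y^{k+1}-y^k\to0$. Finally, a relatively compact sequence with vanishing increments and finitely many cluster points converges. □

Recall that $F$ is *weakly convex* if $F+\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha$.

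**Corollary 1** *Let $F,G:\mathbb R^m\to[0,+\infty]$ be lower semicontinuous, weakly convex and semialgebraic. Assume that $F$ is coercive and that the two domains intersect. Let $y^0\in\operatorname{dom}F$, $\lambda^0\in\mathbb R^m$ and $c>0$. For all sufficiently large $\beta_0$, ADMM with $\beta_k=\beta_0+ck$ generates a bounded sequence $\{y^k\}$, and zero is a Fréchet subgradient of $F+G$ at each of its cluster points.*

*Proof* Assumption (A2) holds for the Fréchet subdifferentials, with $D=0$ and $\alpha$ independent of $R$. A lower semicontinuous semialgebraic function has finitely many Clarke critical values [2]. Thus (L) holds. □

### 3.4 Convergence for the control problem

We first estimate $\Delta$ for the constraint (3), which makes (S) explicit. The proof uses the bounded penalization of Lewy and Stampacchia [12, Chap. IV]. That a compatibility between the bounds and the operator can replace a Slater point was shown by Christof and Vexler [3].

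**Lemma 5** *If $K$ is given by (3), then $\Delta(\beta)\le C\beta^{-1/2}$, where $C$ depends on $R$ and the data.*

*Proof* Only pairs with $F(y)\le R$ and $z\in K$ matter in (16). Let $\varrho=\operatorname{dist}(y,K)$. It suffices to find $\hat y\in\mathcal Y\cap K$ with

$$F(\hat y)+6\alpha\|\hat y-y\|^2\le F(y)+C\varrho^{2/3}, \tag{23}$$

since $C\varrho^{2/3}-\frac\beta4\varrho^2\le C'\beta^{-1/2}$. We may assume $\varrho>0$.

Put $g=Ly$, $\varepsilon=\varrho|Q|^{-1/2}$ and $\eta(s)=\min\{1,s_+/\varepsilon\}$. By Schauder's theorem, there is $\hat y\in\mathcal Y$ with
$$L\hat y=g_+\,\eta(b-\hat y)-g_-\,\eta(\hat y-a).$$
Testing with $(\hat y-b)_+$ and $(a-\hat y)_+$, and using (3) and $a_0\ge0$, shows that $\hat y\in K$. The quantities $\|g\|$, $\|y\|$, $\varrho$ and the energy norm of $\hat y$ are bounded in terms of $R$ and the data.

Let $e=y-\hat y$, $\xi=Le$ and $X=(\varrho\|\xi\|)^{1/2}$. We have $\xi\,L\hat y\ge0$ pointwise, so
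$$\|L\hat y\|^2\le\|g\|^2-\|\xi\|^2 .$$
In particular $X\le C$. Moreover, $\xi>0$ only where $\hat y>b-\varepsilon$, and $\xi<0$ only where $\hat y<a+\varepsilon$. Therefore, pointwise,
$$\xi e\le|\xi|\big(|y-P_Ky|+\varepsilon\big),\qquad|\xi||\hat y|\le\xi\hat y+2\varepsilon|\xi| .$$
The first inequality and the energy estimate give $\sup_t\|e(t)\|_{L^2(\Omega)}+\|\nabla e\|\le CX$. Integrating by parts, we get
$$(\xi,\hat y)=\int_\Omega e(T)\hat y(T)\,dx-(e,L\hat y)+2\nu(\nabla e,\nabla\hat y)+2(a_0e,\hat y)\le CX .$$
Since $|f(\hat y)|\le C|\hat y|$, the second pointwise inequality yields $|(\xi,f(\hat y))|\le CX$. Consequently,
$$
\begin{aligned}
\|v(\hat y)\|^2-\|v(y)\|^2&=\|L\hat y\|^2-\|g\|^2+2(g,f(\hat y)-f(y))-2(\xi,f(\hat y))+\|f(\hat y)\|^2-\|f(y)\|^2\\
&\le-\|\xi\|^2+CX .
\end{aligned}
$$
The other two terms of $F$ change by at most $C\|e\|\le CX$, and $6\alpha\|e\|^2\le CX$. Young's inequality gives $CX-\frac\gamma2\|\xi\|^2\le C'\varrho^{2/3}$, which proves (23). □

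Next we show that the second condition in (L) holds for almost all targets. For $r\in\mathbb N$, let $\mathcal G_r$ be the set of pairs $(y,g)$ such that $y$ is stationary for the target $g$ and $\|v(y)\|\le r$. We call $y_d$ *regular* if, for every $r$ and every $(y,y_d)\in\mathcal G_r$, there is $C$ such that

$$\|y'-y\|\le C\|g'-y_d\|\qquad\text{for all }(y',g')\in\mathcal G_r\text{ near }(y,y_d). \tag{24}$$

By *almost every* target we mean all targets outside a set that is null for every nondegenerate Gaussian measure on $L^2(Q)$.

**Lemma 6** *Almost every target is regular. For a regular target, each ball of $L^2(\mathcal O)$ contains finitely many stationary controls.*

*Proof* Write $F_g$ for the functional with target $g$. By (12), a stationary state $y$ satisfies
$$F_g(w)\ge F_g(y)-\tfrac\alpha2\|w-y\|^2\qquad\forall w\in\mathcal Y\cap K,$$
with $\alpha$ depending only on a bound for $\|v(w)\|$. Conversely, this inequality implies (5), by differentiation along segments. It passes to the limit by lower semicontinuity, so $\mathcal G_r$ is closed. The stationary states with $\|v(y)\|\le r$ thus form a compact set. For a regular target they are isolated by (24), which proves the second assertion.

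Let $(y,g),(y',g')\in\mathcal G_r$ and $e=y-y'$. Adding the two instances of (12) gives
$$(g-g',e)\ge\tfrac\gamma2\|v(y)-v(y')\|^2-\alpha\|e\|^2\ge\tfrac\gamma4\|Le\|^2-(C_1-1)\|e\|^2$$
for some $C_1>1$. Fix a nondegenerate Gaussian measure, and let $\Pi$ be the orthogonal projection onto the span $V$ of the first $m$ eigenvectors of its covariance. The embedding $\mathcal Y_0\subset L^2(Q)$ is compact, so for large $m$ we have $C_1\|e-\Pi e\|^2\le\frac\gamma4\|Le\|^2$ on $\mathcal Y_0$. Then $(g-g'+C_1\Pi e,e)\ge\|e\|^2$. With $\zeta=g+C_1\Pi y$ and $\zeta'=g'+C_1\Pi y'$, this implies

$$\|y-y'\|\le\|\zeta-\zeta'\|. \tag{25}$$

Thus $\Pi y$ is a Lipschitz function of $\zeta$. Extend it coordinatewise to a Lipschitz map $Y:L^2(Q)\to V$. Then $g=\Psi(\zeta):=\zeta-C_1Y(\zeta)$ on $\mathcal G_r$, and $\Psi$ maps each translate of $V$ into itself.

Consider the restriction of $\Psi$ to one translate. By Rademacher's theorem and the area formula [5, Chap. 3], for Lebesgue almost every $g$ in that translate, the restriction has an invertible derivative at every preimage $\zeta$ of $g$. For such $\zeta$ and any nearby $\zeta'\in L^2(Q)$, put $\zeta''=\zeta+\Pi(\zeta'-\zeta)$. Then
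$$\|\zeta''-\zeta\|\le C\|\Psi(\zeta'')-\Psi(\zeta)\|,\qquad\zeta'-\zeta''=(I-\Pi)\big(\Psi(\zeta')-\Psi(\zeta)\big).$$
Since $\Psi$ is Lipschitz, it follows that $\|\zeta'-\zeta\|\le C\|\Psi(\zeta')-\Psi(\zeta)\|$. Together with (25), this gives (24) for the target $g$.

The set $Z_r$ of targets for which (24) fails therefore meets each translate of $V$ in a Lebesgue null set. It is the projection of the set of $(y,g)\in\mathcal G_r$ such that, for every $n$, some $(y',g')\in\mathcal G_r$ at distance less than $1/n$ satisfies $\|y'-y\|>n\|g'-g\|$. The latter set is a $G_\delta$. Hence $Z_r$ is analytic, and thus universally measurable [11, Theorem 21.10]. The Gaussian measure is a product measure on $V\times V^\perp$, so $Z_r$ is null by Fubini's theorem. We conclude by taking the union over $r$. □

**Theorem 2** *Assume (H1)–(H3) and (9). Let $u^0$ be feasible and $\lambda^0\in L^2(Q)$. Suppose that one of the following holds:*

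- *(a) $K$ is given by (3), and $\sum_k\beta_k^{-3/2}$ is sufficiently small;*
- *(b) each ball contains finitely many stationary controls, $\beta_{k+1}-\beta_k\ge c>0$, and $\beta_0$ is sufficiently large.*

*The thresholds depend only on the data, on $c$, and on upper bounds for $J(u^0)$ and $\|\lambda^0\|$.*

*Then $y^k-z^k\to0$, the sequence $\{y^k\}$ is relatively compact in $L^2(Q)$, and its cluster points are stationary states with the same cost.*

*If each ball contains finitely many stationary controls, as is the case for almost every target, then $y^k$ converges to a stationary state $y^*$. Its control $u^*$ satisfies*

$$\Big(\sum_{k<n}h_k\Big)^{-1}\sum_{k<n}h_k\|u^{k+1}-u^*\|^2\to0. \tag{26}$$

*Proof* Apply Theorem 1 with $R_0>J(u^0)$ and $R=R_0+1$. In case (a), the smallness of the sum forces $\beta_0\ge\beta_*$, and it gives (S) by Lemma 5. In case (b), $\mathcal S_R$ is finite, so (L) holds. The statement about almost every target is Lemma 6.

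It remains to prove (26). Let $w_k=w_k^{12\alpha}$. We have $w_k\to y^*$ and $F(w_k)\to F(y^*)$. By (5) and (12) at $y^*$, it follows that $v(w_k)\to u^*$. By (21), Lemma 2(i) and $\sum_kh_k=\infty$, the weighted means of $\|u^{k+1}-v(w_k)\|^2$ tend to zero. This proves (26). □

**Remark 2** The heuristic of [7] is $\beta_k=\beta_0+2\lfloor k/10\rfloor$. It satisfies (9) and $\sum_k\beta_k^{-3/2}=O(\beta_0^{-1/2})$, so case (a) covers it for large $\beta_0$. Case (a) also covers $\beta_k=\beta_0(k+1)^\theta$ for $2/3<\theta\le1$ and large $\beta_0$. By Jensen's inequality, (26) implies that the weighted averages of the controls converge strongly to $u^*$.

## 4 Convergence rate of Algorithm 1

In this section $K$ is given by (3), and $w_k=w_k^{12\alpha}$.

### 4.1 Ergodic convergence rate

The state $w_k$ minimizes $F+6\alpha\|\cdot-y^k\|^2$ over $\mathcal Y\cap K$. It is therefore feasible and exactly stationary for the perturbed target

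$$g_k=y_d+12\alpha\,(y^k-w_k). \tag{27}$$

We measure the accuracy of step $k$ by
$$\varepsilon_k^2=\|y^k-w_k\|^2+\|u^{k+1}-v(w_k)\|^2+\|g_k-y_d\|^2 .$$
Thus $y^k$ and $u^{k+1}$ lie within $\varepsilon_k$ of a stationary state and its control, for a target within $\varepsilon_k$ of $y_d$.

**Theorem 3** *In case (a) of Theorem 2, and for every target, $\sum_kh_k\varepsilon_k^2<\infty$. In particular, let $\beta_k=B(k+1)^{2/3}\log(k+2)$ with $B$ sufficiently large. Then, for $n\ge2$,*
$$\min_{k<n}\varepsilon_k^2\le\Big(\sum_{k<n}h_k\Big)^{-1}\sum_{k<n}h_k\varepsilon_k^2\le C\,\frac{\log n}{n^{1/3}} .$$

*Proof* We have $\varepsilon_k^2\le C\Gamma_k^{12\alpha}$, so the first assertion follows from (21) and Lemma 5. The stated schedule satisfies (9) and $\sum_k\beta_k^{-3/2}\le CB^{-3/2}$. It also satisfies $\sum_{k<n}h_k\ge n^{1/3}/(B\log(n+1))$. □

### 4.2 Nonergodic convergence rate

**Theorem 4** *In case (a) of Theorem 2, assume that $y_d$ is regular and that $\liminf\beta_kk^{-\theta}>0$ for some $\theta>2/3$. Then there are $C,\vartheta>0$, depending on the data, the initial values and the schedule, such that*
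$$\|y^k-y^*\|\le Ck^{-\vartheta}\qquad\forall k\ge1 .$$

*Proof* By Theorem 2, $(w_k,g_k)\to(y^*,y_d)$, and these pairs lie in a fixed $\mathcal G_r$. Hence, by (24) and (27), for large $k$,

$$\|w_k-y^*\|\le C\|y^k-w_k\|. \tag{28}$$

Apply (12) at the stationary state $w_k$ of $F_{g_k}$, with comparison point $y^*$. With (28), this gives
$$F(w_k)-F(y^*)\le(g_k-y_d,w_k-y^*)+\tfrac\alpha2\|w_k-y^*\|^2\le C\|y^k-w_k\|^2 .$$
By (18), the quantity $X_k:=(W_k^{12\alpha}-F(y^*))_+$ thus satisfies $X_k\le CN_k^{12\alpha}$. From (19), (20) and Lemma 5, there is $\kappa_1>0$ such that, for large $k$,
$$X_{k+1}\le(1-\kappa_1\sigma_kh_k)X_k+Ch_k^{3/2}.$$
By (9), $\kappa_1\sigma_kh_k\ge\kappa_2\log(\beta_k/\beta_{k-1})$ for some $\kappa_2>0$. For large $m$ and $k>m$ we obtain
$$X_k\le\Big(\frac{\beta_{m-1}}{\beta_{k-1}}\Big)^{\kappa_2}R+C\sum_{j\ge m}h_j^{3/2}\le C\Big(\frac m{k^\theta}\Big)^{\kappa_2}+Cm^{1-3\theta/2}.$$
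The choice $m=\lceil\sqrt k\,\rceil$ shows that $X_k$ decays algebraically.

Summing (19) from $k$ to infinity with $\mu=6\alpha$ gives $W_k^{6\alpha}\ge F(y^*)-Ck^{1-3\theta/2}$. By (22), $N_k^{12\alpha}$ therefore decays algebraically. Finally, (28) gives $\|y^k-y^*\|^2\le CN_k^{12\alpha}$. □

## 5 On the choice of the penalty parameters

### 5.1 Constant penalties

Let $\ell_1$ be the first Dirichlet eigenvalue of $-\nu\nabla^2$ on $\Omega$, with normalized eigenfunction $\phi_1$. Put $\kappa=2+\ell_1^2$, and consider (1)–(2) with

$$
\begin{gathered}
\omega=\Omega,\qquad T=4,\qquad\gamma=1,\qquad a_0=f=\varphi=y_d=0,\\
\Theta(y)=\kappa(1+\cos y),\qquad K=\{z\mid z=0\text{ on }\Omega\times(\pi,4)\}.
\end{gathered} \tag{29}
$$

The feasible initial data $(y^0,\lambda^0)$ form the Hilbert space $\mathcal X=(\mathcal Y_0\cap K)\times L^2(Q)$.

**Theorem 5** *Problem (29) satisfies (H1)–(H3), and its only stationary state is the global solution $y^*=0$. For every constant penalty $\beta_k\equiv\beta>\kappa$, there is $\delta>0$ such that*
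$$\limsup_{k\to\infty}\|y^k-y^*\|\ge\delta$$
*for all initial data outside a meagre subset of $\mathcal X$.*

In contrast, Theorem 2(b) shows that $\beta_k=\beta_0+k$ gives $y^k\to y^*$ for all initial data in any given ball of $\mathcal X$, once $\beta_0$ is large.

*Proof* Let $\chi_1$ and $\chi_2$ denote multiplication by the characteristic functions of $\{t<\pi\}$ and $\{t>\pi\}$, so that $P_K=\chi_1$.

*Step 1: the stationary state.* Expansion in spatial eigenfunctions gives $\|Ly\|^2\ge\|\partial_ty\|^2+\ell_1^2\|y\|^2$ on $\mathcal Y_0$. Elements of $\mathcal Y_0$ are continuous in time and vanish at $t=0$. Poincaré's inequality on $(0,\pi)$ and on $(\pi,4)$ therefore yields

$$
\|Ly\|^2+\|y\|^2\ge
\begin{cases}\kappa\|y\|^2&\text{if }\chi_2y=0,\\(\kappa+1)\|y\|^2&\text{if }\chi_1y=0.\end{cases} \tag{30}
$$

Since $K$ is a subspace, a stationary state satisfies $0=F'(y)y\ge\kappa\,(y-\sin y,y)$. This forces $y=0$. A global solution exists by Lemma 1, so it is $0$.

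*Step 2: the iteration map.* Since $\beta>\kappa$, subproblem (7) is strongly convex. For $k\ge1$ put $x^k=y^k-\lambda^k/\beta$. By (10), $y^k=\mathcal P(x^k)$, where $y=\mathcal P(x)\in\mathcal Y_0$ is the unique solution of
$$(Ly,Le)+(1+\beta)(y,e)-\kappa(\sin y,e)=\beta(x,e)\qquad\forall e\in\mathcal Y_0 .$$
Relations (6) and (8) become
$$x^1=y^0-\chi_2\lambda^0/\beta,\qquad x^{k+1}=\mathcal T(x^k):=\chi_2x^k+(\chi_1-\chi_2)\mathcal P(x^k).$$
The first of these maps, from $\mathcal X$ to $L^2(Q)$, is linear and bounded with dense range.

For a measurable function $\rho$ with $|\rho|\le1$, define $\mathcal J_\rho x=y$ by the equation for $\mathcal P$ with $\rho y$ in place of $\sin y$. The operator $\mathcal J_\rho$ is compact, self-adjoint and injective. Put
$$\mathcal B_\rho=\chi_2+(\chi_1-\chi_2)\mathcal J_\rho .$$
Hölder's inequality and (11) give $\|\mathcal B_\rho-\mathcal B_{\rho'}\|\le C\|\rho-\rho'\|$. For $y=\mathcal P(x)$ and $y'=\mathcal P(x')$, we have the exact relation

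$$\mathcal T(x)-\mathcal T(x')=\mathcal B_\rho(x-x'),\qquad\rho=\int_0^1\cos\big(sy+(1-s)y'\big)\,ds, \tag{31}$$

and $\|\rho-1\|\le\|y\|+\|y'\|$. The map $\mathcal P$ is Lipschitz, so (31) shows that $\mathcal T$ is differentiable with derivative $\mathcal B_{\cos y}$.

Every $\mathcal B_\rho$ has dense range. Indeed, $\mathcal B_\rho^*x=0$ means $\mathcal J_\rho(\chi_2x-\chi_1x)=\chi_2x$. Then $e=\chi_2x$ lies in $\mathcal Y_0$, and testing with $e$ gives $\|Le\|^2+\|e\|^2=\kappa(\rho e,e)$. By (30), $e=0$. Injectivity of $\mathcal J_\rho$ then gives $\chi_1x=0$.

*Step 3: an unstable eigenvalue.* Let $q(y,e)=(Ly,Le)+(1-\kappa)(y,e)$. For $0<s\le1$, define
$$q_s(y,e)=q(y,e)+\beta s\,(\chi_1y,e)+\frac\beta s(\chi_2y,e).$$
Take $\phi=\chi_1\phi_1(x)\sin t$ and $\psi=\phi_1(x)\eta(t)$, where $\eta\in C_c^\infty(0,4)$ satisfies
$$\eta(\pi)=1,\qquad\beta\|\eta\|_{L^2(0,4)}\le\tfrac12 .$$
Integration by parts gives $q(\phi,\phi)=0$ and $q(\phi,\psi)=-\eta(\pi)=-1$. Also $\|\phi\|^2=\pi/2$. For $y=\phi+\beta s\psi$ we obtain
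$$q_s(y,y)\le\beta s\big(-2+\tfrac\pi2+\tfrac14\big)+O(s^2),$$
which is negative for small $s$. On the other hand, $q_1$ is positive definite.

The least eigenvalue of $q_s$ is attained, by compactness, and is continuous in $s$. It therefore vanishes at some $s\in(0,1)$. Let $y\ne0$ be a corresponding eigenfunction, and put $x=(1-s)(\chi_1y-s^{-1}\chi_2y)$. Then $\mathcal J_1x=y$ and
$$\mathcal B_1x=\chi_1y-s^{-1}\chi_2y=\frac{x}{1-s}.$$

*Step 4: an invariant cone.* We use the cone argument from the proof of the center-stable manifold theorem. Since $\mathcal B_1-\chi_2$ is compact, the spectrum of $\mathcal B_1$ outside the closed unit disc is discrete. By Step 3 it is nonempty. Hence there are an invariant splitting $L^2(Q)=H_u\oplus H_c$ with $H_u\ne\{0\}$, numbers $1<r_1<r_2$, and an equivalent norm $|x|=\max\{|x_u|,|x_c|\}$ such that
$$|\mathcal B_1x_u|\ge r_2|x_u|,\qquad|\mathcal B_1x_c|\le r_1|x_c| .$$
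Choose $\delta>0$ so that $\|\rho-1\|\le2\delta$ implies $|\mathcal B_\rho-\mathcal B_1|\le(r_2-r_1)/3$. Define the closed set
$$\Sigma=\{x\mid\|\mathcal P(\mathcal T^kx)\|\le\delta\ \ \forall k\ge0\}.$$
Orbits in $\Sigma$ grow at most linearly, because $\|\mathcal Tx\|\le\|x\|+\delta$ on $\Sigma$.

We claim that

$$|(x-x')_u|\le|(x-x')_c|\qquad\forall x,x'\in\Sigma. \tag{32}$$

Otherwise, by (31), the opposite strict inequality persists along the two orbits. The $H_u$ component of their difference then grows at each step by a factor of at least $r_2-(r_2-r_1)/3>1$. This contradicts linear growth.

*Step 5: conclusion.* Let $\mathcal X_n$ be the closed set of initial data for which $x^n\in\Sigma$. By Step 2, the map $(y^0,\lambda^0)\mapsto x^n$ is differentiable, and its derivative is a product of bounded operators with dense range. At an interior point of $\mathcal X_n$, (32) would confine the range of this derivative to the closed cone $\{|x_u|\le|x_c|\}$, which is not dense. So $\mathcal X_n$ is nowhere dense. Outside the meagre set $\bigcup_n\mathcal X_n$, we have $\|y^k\|>\delta$ infinitely often. □

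**Remark 3** In Step 3, the constraint force $q(\phi,\cdot)$ is a measure concentrated on $\{t=\pi\}$. Because it is not an $L^2$ function, $\eta$ can be chosen for every $\beta$. The irregularity of multipliers, shown in [7] to be harmless for convergence in the convex case, here enters through the linearized problem and causes the instability.

### 5.2 Rapidly growing penalties

Some upper bound on the growth is also needed, as was observed in another setting in [14]. Take $\omega=\Omega$, $K=L^2(Q)$ and $f=\Theta=\varphi=y_d=0$. Algorithm 1 then reduces to the proximal point method for the positive definite quadratic form $F$. If $y^0$ is an eigenfunction of its Hessian with eigenvalue $\ell>0$, then
$$y^k=\prod_{j<k}(1+\ell/\beta_j)^{-1}y^0 .$$
When $\sum_j1/\beta_j<\infty$, for example under geometric growth, the limit is nonzero and is not stationary.

## 6 Conclusion

We have extended the multiplier-free convergence theory of ADMM to nonconvex parabolic problems satisfying (H1)–(H3). From a feasible start and with a large initial penalty, a slowly increasing schedule makes every cluster point of the states stationary under the constraint (3). With linear growth, the states converge for almost every target under any closed convex state constraint. A constant penalty, which suffices in the convex case, can fail however large it is.

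Our proof needs the nonlinearity to act only in the control region. It gives convergence of the controls in a weighted mean, and not for the last iterate. We do not claim that the exponents in Sect. 4 are sharp.
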